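# Distributed Support Vector Machines with Locally Shared Features: Tight Round–Accuracy Trade-offs on Every Bounded-Degree Network

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely an individual node can approach the centralized support vector machine (SVM) in a given number of communication rounds. The network has bounded degree, and each feature is shared only by mutually adjacent nodes, so there is no global offset. Feature vectors have norm at most one, and the total training weight per node is at most a constant $M\ge18$. For the hinge loss, the smallest worst-case error attainable in $r$ rounds is, within constant factors, the inverse square root of the effective resistance between the node and the nodes more than $r$ hops away. This holds on every such network and over all algorithms. Convergence at a rate independent of the network size is therefore possible exactly when the random walk on the network is recurrent. A small error $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ rounds on a line and $\exp(\Theta(\varepsilon^{-2}))$ rounds on a planar grid, and it cannot be guaranteed on an unbounded three-dimensional grid. For slack penalties of power $1\le q<2$, the same law holds with a nonlinear capacity of exponent $2q/(2-q)$. A multiplier method is also analyzed. Over a wider class of convex costs, its error is order-optimal among span-based methods on every such network, at every node and iteration.

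**Keywords:** support vector machine, distributed optimization, sensor networks, effective resistance, lower bounds

## 1. Introduction

A main reason to train a classifier inside a network is *scalability*: the effort of a node should stay affordable as the network grows. The consensus-based SVM of Forero, Cano and Giannakis (2010) achieves this for the cost of one iteration, since nodes exchange fixed-size messages with their neighbors only. Its convergence guarantee is asymptotic, however, and leaves open whether the *number* of iterations scales too.

If all nodes share the same features, it cannot, because information must cross the network. The sensing application that motivates Forero et al. (2010) suggests a different situation. Inputs there are positions, so with a short-range kernel each feature concerns only a few neighboring sensors. Such models appear in Guestrin et al. (2004) and Mota et al. (2015). The centralized classifier still couples all the data, through chains of overlapping support vectors. The question is whether a sensor can approximate its own part of this classifier in a number of rounds that does not depend on the network size.

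Existing *convergence rates* do not settle this. Accelerated dual methods bound the error of the whole classifier by $O(\sqrt J/t)$ after $t$ iterations on $J$ nodes (Beck and Teboulle, 2014). This controls the average node, but it says nothing about a given node until $t$ exceeds $\sqrt J$. Local approximation algorithms likewise control a global objective (Kuhn et al., 2016). The lower bounds of Arjevani and Shamir (2015) and Scaman et al. (2019) concern restricted algorithms on specially chosen graphs.

Existing *sensitivity bounds* do concern individual nodes, but they rely on conditioning. Exponential decay of influence is known for well-conditioned banded systems (Demko et al., 1984) and for nonlinear programs with uniformly independent active constraints (Shin et al., 2022). Rebeschini and Tatikonda (2019) relate the sensitivity of smooth, strongly convex flow problems to random walks. The hinge loss is not smooth, and support vectors can be nearly linearly dependent, so these results give no guarantee that is uniform over training sets.

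The present paper answers the question without any conditioning assumption. For bounded-degree networks with locally shared features and bounded local data, as specified in Section 2, it offers the following.

- **A tight law for every network.** The optimal worst-case error of a node after $r$ rounds is within constant factors of the square root of a graph capacity. The lower bound holds for arbitrary algorithms and unlimited messages.

- **A sharp threshold for scalability.** With the hinge loss, size-independent convergence is possible if and only if the network is recurrent. With slack penalty $\xi^q$, $1\le q<2$, on the $p$-dimensional grid, it is possible if and only if $q\ge2p/(p+2)$.

- **One algorithm for all topologies.** A multiplier method that knows only a degree bound about the graph has a size-independent rate whenever any algorithm does. It is order-optimal among all algorithms on grids. For general admissible costs, it is order-optimal among span-based methods on every network.

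- **Consequences for fixed kernels.** On the planar grid, the hinge-loss SVM is locally computable for every kernel that meets a second-moment decay condition. In three dimensions this fails for the standard triangular kernel.

The upper bounds adapt the cutoff arguments used for Liouville theorems (Berestycki et al., 1997; Mitidieri and Pohozaev, 2001), where a change between dimensions two and three is also known (Barlow, 1998). To the best of our knowledge, the per-node rates and the matching constructions on arbitrary graphs are new.

Section 2 sets up the problem. Section 3 finds the attainable accuracy, Section 4 gives the algorithm, and Section 5 treats fixed kernels. Section 6 concludes, and the appendices contain the proofs.

Throughout, $(a)_+:=\max\{a,0\}$ and $0^0:=1$. The letter $c$ denotes positive constants that may change from line to line. They depend only on the parameters $d$, $q$, and $M$ or $L$ introduced below. The relation $A\asymp A'$ means $A/c\le A'\le cA$.

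## 2. Preliminaries and Problem Statement

Let $\mathcal G(\mathcal J,\mathcal E)$ be a connected undirected graph with at least two nodes. Node $j$ has a set $\mathcal B_j$ of at most $d$ neighbors, and $D:=d+1$. The graph may be countably infinite, which models deployments of unbounded size. Only finitely many nodes hold data.

A *clique* is a nonempty set of mutually adjacent nodes, singletons included. Features are *locally shared* if the feature space is an orthogonal sum of real Hilbert spaces indexed by cliques, and node $j$ sees only the blocks of the cliques that contain it:

$$\mathcal H=\bigoplus_Q\mathcal F_Q,\qquad \mathcal H_j:=\bigoplus_{Q\ni j}\mathcal F_Q .$$

Write $w_Q$ for the component of $w$ in $\mathcal F_Q$, and $P_j$ for the projection onto $\mathcal H_j$.

**Example 1** *(Sensor fields).* Let $K(z,z')=\int\varphi(u-z)\varphi(u-z')\,du$ with $\varphi$ compactly supported, as for B-spline kernels. The footprint of a sensor is the union of the supports of $\varphi(\cdot-z)$ over the positions $z$ that it monitors. Link two sensors when their footprints overlap. Then $\mathcal F_Q$ consists of the square-integrable functions on the region covered by exactly the footprints in $Q$.

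**Example 2** *(Overlapping databases).* Each site records some attributes of its own, and others that it has in common with a neighboring site.

Node $j$ holds a finite set $\mathcal S_j$ of examples. These have feature vectors $x_{jn}\in\mathcal H_j$, labels $y_{jn}\in\{-1,1\}$ and weights $C_{jn}\ge0$, where

$$\|x_{jn}\|\le1,\qquad\sum_nC_{jn}\le M .$$

For a fixed $q\in[1,2)$, the centralized classifier is $x\mapsto\langle w^*,x\rangle$, with

$$w^*=\arg\min_{w\in\mathcal H}\ \frac12\|w\|^2+\frac1q\sum_{j,n}C_{jn}\big(1-y_{jn}\langle w,x_{jn}\rangle\big)_+^q. \tag{1}$$

The hinge loss is the case $q=1$. The results depend on $q$ through the exponent

$$s:=\frac{2q}{2-q}\in[2,\infty),\qquad\text{for which}\quad1-\frac2s=\frac{2(q-1)}q .$$

In one round, every node may send arbitrary messages to its neighbors. The output $\hat w_o$ of node $o$ after $r$ rounds is thus any function, possibly randomized, of the graph, the feature spaces, and the training sets within $r$ hops of $o$. The *goal* is to determine

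$$\operatorname{err}(o,r):=\inf_{r\text{-round algorithms}}\ \sup_{\{\mathcal F_Q\},\{\mathcal S_j\}}\mathbb E\,\|\hat w_o-P_ow^*\| .$$

The norm here is the largest error in the discriminant over unit-norm queries at node $o$.

The upper bounds hold for the more general problem

$$\min_{w\in\mathcal H}\ \frac12\|w\|^2+\sum_jf_j(P_jw), \tag{2}$$

in which finitely many $f_j$ are nonzero. Call the costs *admissible* if each $f_j:\mathcal H_j\to\mathbb R$ is convex and $L$-Lipschitz, and

$$\|a-a'\|\le L\|v-v'\|^{q-1}\quad\text{for all }a\in\partial f_j(v),\ a'\in\partial f_j(v').$$

The solution of (2) is characterized by

$$w^*=\sum_j\alpha_j^*,\qquad-\alpha_j^*\in\partial f_j(P_jw^*). \tag{3}$$

**Lemma 1** *(a) Problem (1) has the same solution as a problem (2) with admissible costs, where $L$ depends only on $d,q,M$, and $f_j$ is determined by $\mathcal S_j$.*

*(b) Let $f_j$ be admissible, $a\in\partial f_j(v)$ and $a'\in\partial f_j(v')$. Then $m:=\langle a-a',v-v'\rangle\ge0$, and $\|a-a'\|^2\le(1+L)^2m^{1-2/s}$.*

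**Proof** See Appendix A. ■

## 3. The Accuracy Attainable at a Node

A *cutoff* at $o$ is a finitely supported function $\psi:\mathcal J\to[0,1]$ with $\psi_o=1$. Let $\mathcal N_r$ be the set of nodes within $r$ hops of $o$, and define

$$\mathcal D(\psi):=\sum_{\{i,j\}\in\mathcal E}|\psi_i-\psi_j|^s,\qquad\operatorname{Cap}(o,r):=\min\{\mathcal D(\psi):\psi\text{ is a cutoff vanishing off }\mathcal N_r\}.$$

This is the $s$-capacity of potential theory. For $s=2$, it is the reciprocal of the effective resistance between $o$ and the complement of $\mathcal N_r$, with a unit resistor on each link (Lyons and Peres, 2016, Ch. 2).

The first result says that the capacity limits the combined influence of all remote data.

**Proposition 1** *If two admissible problems have the same costs on $\mathcal N_r$, their solutions satisfy $\|P_o(w-w')\|^2\le c\operatorname{Cap}(o,r)$.*

**Proof** See Appendix B. ■

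Conversely, remote labels can exert this much influence on any graph.

**Proposition 2** *Let $M\ge18$ and $\sigma:=(24d)^{-1/(2-q)}$, and suppose $\operatorname{Cap}(o,r)>0$. There are two instances of (1) that differ only in labels held outside $\mathcal N_r$, and a unit query $e_0\in\mathcal H_o$, for which the solutions satisfy*

$$\langle w^\pm,e_0\rangle=\pm\sigma\sqrt{\operatorname{Cap}(o,r)} .$$

*Each node holds at most three examples, and $\dim\mathcal H_j\le d+2$.*

**Proof** See Appendices C and D. ■

**Theorem 1** *Let $1\le q<2$ and $M\ge18$. For every connected graph of degree at most $d$, every node $o$ and every $r\ge0$, the SVM (1) with locally shared features satisfies*

$$\operatorname{err}(o,r)\asymp\sqrt{\operatorname{Cap}(o,r)},$$

*with constants that depend only on $d$, $q$ and $M$. The upper bound holds for every $M>0$.*

**Proof** Node $o$ can collect the data in $\mathcal N_r$ and solve (1) on those data alone. Lemma 1(a) and Proposition 1 then give the upper bound. On the two instances of Proposition 2, any $r$-round output at $o$ has the same distribution. By the triangle inequality, its expected error is at least $\sigma\sqrt{\operatorname{Cap}(o,r)}$ on one of them. ■

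**Remark 1** Some lower bound on $M$ is necessary. If $q=1$ and $DM<1$, every example violates the margin, and one round solves (1) exactly. Unequal weights, on the other hand, are inessential. Replace each example by $\lfloor C_{jn}/C\rfloor$ copies of a common small weight $C$. Since $w^*$ is continuous in the weights, the lower bound persists.

### 3.1 Networks of Unbounded Size

An infinite graph is *$s$-parabolic* if $\operatorname{Cap}(o,r)\to0$ as $r\to\infty$ (Yamasaki, 1977). For $s=2$, this is equivalent to recurrence of the simple random walk (Lyons and Peres, 2016, Ch. 2).

**Corollary 1** *Under the assumptions of Theorem 1, $\operatorname{err}(o,r)\to0$ on an infinite graph if and only if the graph is $s$-parabolic. On the grid $\mathbb Z^p$, for $r\ge2$ and small $\varepsilon$:*

| Regime | Order of $\operatorname{err}(o,r)$ | Rounds needed for error $\varepsilon$ |
|---|---|---|
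| $p<s$ | $r^{-(s-p)/2}$ | $\Theta(\varepsilon^{-2/(s-p)})$ |
| $p=s$ | $(\log r)^{-(s-1)/2}$ | $\exp(\Theta(\varepsilon^{-2/(s-1)}))$ |
| $p>s$ | $1$ | no finite number suffices |

**Proof** See Appendix E. ■

The capacity depends only on the links that meet $\mathcal N_r$. With the hinge loss, the center of a finite three-dimensional cube therefore needs a number of rounds proportional to the side length, even for a fixed small error. The corollary also gives a remedy: $s>3$ exactly when $q>6/5$, and any such $q$ restores a polynomial rate.

## 4. A Distributed Algorithm with Per-Node Guarantees

The upper bound in Theorem 1 moves training data across the network. This section gives a method that exchanges only multipliers. Set

$$B:=2^sD,\qquad\theta_t:=\frac{4s}{t+4s},\qquad\eta_t:=\frac1{B\theta_t},$$

and let $A_j(t):=\alpha_j(t)+\sum_{i\in\mathcal B_j}P_j\alpha_i(t)$. Node $j$ runs

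$$\bar w_j(t)=(1-\theta_t)w_j(t)+\theta_tA_j(t), \tag{4}$$

$$v_j(t+1)=\arg\min_{v\in\mathcal H_j}\ f_j(v)+\langle\alpha_j(t),v\rangle+\frac{\eta_t}2\|v-\bar w_j(t)\|^2, \tag{5}$$

$$\alpha_j(t+1)=\alpha_j(t)+\eta_t\,[v_j(t+1)-\bar w_j(t)], \tag{6}$$

$$w_j(t+1)=(1-\theta_t)w_j(t)+\theta_tA_j(t+1). \tag{7}$$

> **Algorithm 1** Method of multipliers with locally shared features
>
> Start from $w_j(0)=\alpha_j(0)=0$. For $t=0,1,\ldots$, every node $j$:
> 1. computes $\bar w_j(t)$, $v_j(t+1)$ and $\alpha_j(t+1)$ from (4)–(6);
> 2. broadcasts $\alpha_j(t+1)$ to its neighbors;
> 3. computes $w_j(t+1)$ from (7).

For an SVM, $f_j$ is the cost given by Lemma 1(a). As in Forero et al. (2010), an iteration consists of a local training problem, a multiplier update and one broadcast. The message has $\dim\mathcal H_j$ entries, however large $\mathcal S_j$ is.

The recursion is the accelerated scheme of Auslender and Teboulle (2006), applied to the dual of (2) with a slower schedule $\theta_t$. The contribution here is its per-node analysis, which involves

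$$\Gamma(o,t):=\inf_{\text{cutoffs }\psi\text{ at }o}\Big\{\mathcal D(\psi)+t^{-s}\sum_j\psi_j^s\Big\}.$$

**Theorem 2** *Consider (1), or (2) with admissible costs, on a graph of degree at most $d$. For every node $o$ and every $t\ge1$, Algorithm 1 satisfies*

$$\|w_o(t)-P_ow^*\|^2\le c\,\Gamma(o,t).$$

**Proof** See Appendix F. ■

**Remark 2** For every $r$, $\Gamma(o,t)\le\operatorname{Cap}(o,r)+t^{-s}|\mathcal N_r|$. Hence $\Gamma(o,t)\to0$ on every $s$-parabolic graph. On $\mathbb Z^p$, take $r=t$ if $p<s$, $r=\lfloor\sqrt t\rfloor$ if $p=s$, and $r=0$ if $p>s$. Algorithm 1 then attains all three orders in Corollary 1.

**Remark 3** For the hinge loss, $1/\Gamma(o,t)=[(\mathbf L+t^{-2}\mathbf I)^{-1}]_{oo}$, where $\mathbf L$ is the graph Laplacian. This is the expected time that a continuous-time random walk started at $o$ spends there, up to an independent exponential time of mean $t^2$. The more often the walk returns, the better the guarantee.

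### 4.1 On the Optimality of Algorithm 1

Theorem 2 is tight on every graph in a black-box model like those of Arjevani and Shamir (2015) and Scaman et al. (2019). In a *span-based* method, node $j$ stores a subspace $\mathcal M_j\subseteq\mathcal H_j$, initially $\{0\}$, and its output must lie in $\mathcal M_j$. Without communicating, it may repeatedly pick $w\in\mathcal M_j$ and add to $\mathcal M_j$ any of the following:

- a block $w_Q$;
- the minimum-norm subgradient of $f_j$ at $w$;
- the minimizer of $f_j(v)+\frac\eta2\|v-w\|^2$, for any $\eta>0$.

In each round, it also adds $P_j\mathcal M_i$ for all $i\in\mathcal B_j$. Algorithm 1 is span-based.

**Theorem 3** *Fix $1\le q<2$ and $L>0$. For every connected graph of degree at most $d$, every node $o$ and every $t\ge1$, there is an admissible problem (2) on which every span-based method has $\|\hat w_o-P_ow^*\|^2\ge\Gamma(o,t)/c$ after $t$ rounds.*

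**Proof** See Appendix G. ■

The costs in Theorem 3 are general admissible costs, in a dimension that grows with $t$. The theorem is not claimed for SVM costs alone.

## 5. Fixed Kernels in Two and Three Dimensions

For the hinge loss, the sensitivity bound does not need locally shared features. Let $K$ be any positive semi-definite kernel with $K(z,z)\le1$. Let node $j$ hold inputs from a region $\mathcal X_j$, of total weight at most $M$. Define the conductances

$$k_{ij}:=\sup\{|K(z,z')|:z\in\mathcal X_i,\ z'\in\mathcal X_j\}.$$

**Proposition 3** *Let $\psi$ be a cutoff at $o$. Let $g$ and $g'$ be offset-free hinge-loss SVMs whose training sets agree at all nodes with $\psi_j>0$. For every $z\in\mathcal X_o$,*

$$|g(z)-g'(z)|\le2M\Big(1+\Big[\sum_{j\ne o}k_{oj}\Big]^{1/2}\Big)\Big[\sum_{\{i,j\}}k_{ij}(\psi_i-\psi_j)^2\Big]^{1/2}.$$

*In particular, suppose $\mathcal J=\mathbb Z^2$ and $\sup_i\sum_jk_{ij}\|i-j\|_1^2<\infty$. Then the data within $r$ hops determine $g$ on $\mathcal X_o$ to within $O((\log r)^{-1/2})$, uniformly over training sets.*

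**Proof** See Appendix H. ■

The failure in three dimensions does not need a specially designed feature map. Take the triangular kernel $K(z,z')=\prod_{l=1}^3(1-|z_l-z'_l|)_+$. Place sensors on $\mathbb Z^3\cup(\mathbb Z^3+(\frac12,\frac12,\frac12))$, and link two sensors when their kernel value is positive.

**Proposition 4** *Let $g_r$ be the offset-free hinge-loss SVM trained on one positive example, of weight $C\ge1$, at each sensor that is $1$ to $r$ hops from the origin. Then $g_r(0)=1$ for every odd $r$, and $g_r(0)<1/3$ for every even $r$.*

**Proof** See Appendix H. ■

The discriminant at the center thus depends on the parity of the radius of the deployment, however large that radius is.

## 6. Conclusions

For SVMs with locally shared features on bounded-degree networks, the worst-case accuracy available to a node is governed by a single graph quantity. For the hinge loss, that quantity is effective resistance, and the boundary of scalability coincides with the boundary between recurrent and transient random walks. A simple multiplier method converges at a size-independent rate whenever this is possible.

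The results concern worst-case training sets, and particular kernels or data may allow much faster convergence. Two questions remain open here. One is the sharp dependence on the degree. The other is the optimal rate for SVM costs on general graphs when messages have bounded size.

## Appendix A. Proof of Lemma 1

(a) Let $\bar\xi$ be the larger of $1$ and the largest slack at the solution of (1). Stationarity gives $w^*=\sum_j\alpha_j^*$ with $\alpha_j^*\in\mathcal H_j$ and $\|\alpha_j^*\|\le M\bar\xi^{q-1}$. The spaces of distinct nonadjacent nodes are orthogonal, so $|\langle w^*,x_{jn}\rangle|\le DM\bar\xi^{q-1}$. Hence $\bar\xi\le(1+DM)\bar\xi^{q-1}$, that is, $\bar\xi\le X:=(1+DM)^{1/(2-q)}$. Define

$$\ell(\xi):=\int_0^{(\xi)_+}\min\{\tau,X\}^{q-1}d\tau,\qquad f_j(v):=\sum_nC_{jn}\,\ell(1-y_{jn}\langle v,x_{jn}\rangle).$$

For $\xi\le X$, the functions $\ell(\xi)$ and $(\xi)_+^q/q$ have the same subdifferential. Therefore $w^*$ satisfies (3). The subgradients of $\ell$ lie in $[0,X^{q-1}]$ and are $(q-1)$-Hölder with constant $1$. So $f_j$ is admissible with $L=MX^{q-1}$.

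(b) Convexity gives $m\ge0$. For $q=1$ the bound follows directly from admissibility. For $q>1$ and any $h$,

$$f_j(v)+\langle a,h\rangle+L\|h\|^q\ \ge\ f_j(v+h)\ \ge\ f_j(v')+\langle a',v+h-v'\rangle .$$

Also $f_j(v')\ge f_j(v)+\langle a,v'-v\rangle$. Together these give $\langle a'-a,h\rangle\le m+L\|h\|^q$. Choosing $h$ along $a'-a$ with length $\tau$ yields $\|a-a'\|\le m/\tau+L\tau^{q-1}$. Take $\tau=m^{1/q}$, or let $\tau\to0$ if $m=0$.

## Appendix B. A Weighted Inequality and Proof of Proposition 1

Fix a cutoff $\psi$ at $o$, and put

$$\omega_j:=\psi_j^s,\qquad\omega_Q:=\max_{j\in Q}\omega_j,\qquad\langle u,v\rangle_\omega:=\sum_Q\omega_Q\langle u_Q,v_Q\rangle .$$

Since $\omega_Q=1$ whenever $o\in Q$, we have $\|P_ou\|\le\|u\|_\omega$. We will use the elementary inequality

$$a^{2/s}b^{1-2/s}\le a+b\qquad(a,b\ge0). \tag{8}$$

**Lemma 2** *Let $\nu_j\in\mathcal H_j$ satisfy $\|\nu_j\|\le2L$, with finitely many nonzero, and let $\nu:=\sum_j\nu_j$. Then*

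$$\|\nu\|_\omega^2\le B\sum_j\omega_j\|\nu_j\|^2+c\,\mathcal D(\psi). \tag{9}$$

*Suppose also that, wherever $\psi_j>0$, a number $m_j\ge0$ satisfies $\|\nu_j\|^2\le(1+L)^2m_j^{1-2/s}$. Then for every $v\in\mathcal H$,*

$$\langle\nu,v\rangle_\omega\le\sum_{j:\psi_j>0}\omega_j\Big(\langle\nu_j,v\rangle+\frac{m_j}2\Big)+\frac12\|v\|_\omega^2+c\,\mathcal D(\psi). \tag{10}$$

**Proof** Let $\gamma_j:=\max_{i\in\mathcal B_j}|\psi_i-\psi_j|$ and $\tau_j:=2\max\{\psi_j,\gamma_j\}$. Then $\sum_j\gamma_j^s\le2\mathcal D(\psi)$. For $j\in Q$, the number $\psi_Q:=\max_{i\in Q}\psi_i$ satisfies $\psi_Q\le\psi_j+\gamma_j\le\tau_j$.

A clique has at most $D$ nodes, so

$$\|\nu\|_\omega^2\le D\sum_j\sum_{Q\ni j}\omega_Q\|(\nu_j)_Q\|^2\le2^sD\sum_j(\omega_j+\gamma_j^s)\|\nu_j\|^2 .$$

This gives (9).

For $j\in Q$, the mean value theorem and $s\ge2$ give

$$0\le\omega_Q-\omega_j\le s\,\psi_Q^{s-1}\gamma_j\le s\sqrt{\omega_Q}\;\tau_j^{s/2-1}\gamma_j .$$

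By the Cauchy–Schwarz inequality,

$$\langle\nu,v\rangle_\omega-\sum_j\omega_j\langle\nu_j,v\rangle=\sum_Q\sum_{j\in Q}(\omega_Q-\omega_j)\langle(\nu_j)_Q,v_Q\rangle\le\frac12\|v\|_\omega^2+\sum_jT_j,$$

where $T_j:=\frac12Ds^2\tau_j^{s-2}\gamma_j^2\|\nu_j\|^2$.

If $\psi_j\le\gamma_j$, then $T_j\le c\gamma_j^s$ because $\|\nu_j\|\le2L$. Otherwise $\psi_j>0$, and (8) gives

$$T_j\le c\,\gamma_j^2\,(\omega_jm_j/2)^{1-2/s}\le\omega_jm_j/2+c\,\gamma_j^s .$$

Summing over $j$ proves (10). ■

To prove Proposition 1, write the two solutions as in (3). Set $\nu_j:=\alpha_j-\alpha'_j$, so that $\nu=w-w'$. For $j\in\mathcal N_r$, Lemma 1(b) applies with $m_j=-\langle\nu_j,\nu\rangle$. Let $\psi$ attain $\operatorname{Cap}(o,r)$, and take $v=\nu$ in (10). The sum in (10) is then nonpositive, so

$$\|P_o\nu\|^2\le\|\nu\|_\omega^2\le2c\operatorname{Cap}(o,r).$$

## Appendix C. A Configuration with Maximal Influence

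Both lower bounds rest on one construction. Take a locally finite graph with edge weights $\beta_{ij}>0$ and weighted degrees $\beta_j:=\sum_i\beta_{ij}$. Let $\mathcal N$ be a finite set of vertices containing $o$, and define

$$\kappa:=\min\Big\{\sum_{\{i,j\}}\beta_{ij}|b_i-b_j|^s:\ b_o=0,\ b=1\text{ off }\mathcal N\Big\}.$$

Assign orthonormal vectors to the edges, with the sign convention $e_{ji}=-e_{ij}$. Let $e_0$ be a further unit vector orthogonal to them. Let $\mathcal U_j$ be the span of the vectors of the edges at $j$, together with $e_0$ if $j=o$.

**Lemma 3** *Suppose $\kappa>0$. There are a finite vertex set $\mathcal A$, and unit vectors $z_j\in\mathcal U_j$ and numbers $\mu_j>0$ for $j\in\mathcal A$, such that $\tilde w:=\sum_{j\in\mathcal A}\mu_jz_j$ has these properties:*

*(a) $\langle\tilde w,e_0\rangle=\sqrt\kappa$, and $\mu_j^2\le18\beta_j$ for all $j\in\mathcal A$.*

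*(b) For $j\in\mathcal A\cap\mathcal N$, $\zeta_j:=-\langle\tilde w,z_j\rangle$ is positive and $\mu_j\le6\beta_j^{1-q/2}\zeta_j^{q-1}$.*

*(c) For $j\in\mathcal A\setminus\mathcal N$, $|\langle\tilde w,z_j\rangle|\le2\sqrt{\beta_j}$.*

**Proof** Clipping to $[0,1]$ does not increase the energy, so some minimizer $b$ takes values in $[0,1]$. Set $k_{ij}:=\beta_{ij}|b_i-b_j|^{s-2}$ if $b_i\ne b_j$, and $k_{ij}:=0$ otherwise. Stationarity gives

$$\sum_ik_{ij}(b_i-b_j)=0\qquad(j\in\mathcal N\setminus\{o\}).$$

Summation by parts then gives

$$\kappa=\sum_j(1-b_j)\sum_ik_{ij}(b_i-b_j)=\sum_ik_{io}(b_i-b_o)\le\sum_ik_{io}.$$

Define

$$\rho_j:=\sum_i\beta_{ij}|b_i-b_j|^s,\qquad F_j:=1+b_j+b_j^2\in[1,3],\qquad Z_j:=\sum_i\sqrt{k_{ij}}\,e_{ji}+\mathbf 1_{\{j=o\}}\sqrt\kappa\,e_0 .$$

Let $\mathcal A:=\{j:\rho_j>0\}$. This set is finite, contains $o$, and is exactly the set where $Z_j\ne0$. Put $z_j:=Z_j/\|Z_j\|$ and $\mu_j:=F_j\|Z_j\|$, so that $\tilde w=\sum_jF_jZ_j$.

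The coordinate of $\tilde w$ along $e_0$ is $\sqrt\kappa$, and its coordinate along $e_{ji}$ is $\sqrt{k_{ij}}(F_j-F_i)$. Since $k_{ij}\le\beta_{ij}$ and $\|Z_j\|^2\le2\sum_ik_{ij}$, parts (a) and (c) follow.

For (b), note that $F_i-F_j=(1+2b_j)(b_i-b_j)+(b_i-b_j)^2$. Hence, for $j\in\mathcal N$,

$$\sum_ik_{ij}(F_i-F_j)=\rho_j+\mathbf 1_{\{j=o\}}\kappa .$$

It follows that $\langle\tilde w,Z_j\rangle=-\rho_j$, so $\zeta_j=\rho_j/\|Z_j\|>0$. Hölder's inequality gives $\sum_ik_{ij}\le\beta_j^{2/s}\rho_j^{1-2/s}$. Therefore

$$\frac{\mu_j}{\zeta_j^{q-1}}=\frac{F_j\|Z_j\|^q}{\rho_j^{q-1}}\le3\cdot2^{q/2}\beta_j^{q/s}\le6\beta_j^{1-q/2},$$

because $(1-2/s)q/2=q-1$ and $q/s=1-q/2$. ■

## Appendix D. Proof of Proposition 2

Apply Lemma 3 to $\mathcal G$ with unit weights and $\mathcal N=\mathcal N_r$, so that $\kappa=\operatorname{Cap}(o,r)$. Place $e_{ij}$ in $\mathcal F_{\{i,j\}}$ and $e_0$ in $\mathcal F_{\{o\}}$. Give each node one more orthonormal vector $h_j\in\mathcal F_{\{j\}}$. We construct instances whose solutions are

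$$w^\pm:=2\sum_{j\in\mathcal A\cap\mathcal N}h_j\pm\sigma\tilde w .$$

Since $\sigma\le1/(24d)$, Lemma 3(a) gives $\sigma\mu_j\le1/2$. Nodes outside $\mathcal A$ hold no data.

In the stationarity condition for (1), an example with slack $\xi>0$ contributes $C\xi^{q-1}yx$, and an example with margin above $1$ contributes zero. It suffices to show that the contributions at $w^\pm$ sum to $w^\pm$.

*Nodes in $\mathcal A\cap\mathcal N$.* In both instances, node $j$ holds three positive examples:

- the vectors $(h_j+z_j)/2$ and $(h_j-z_j)/2$, each of weight $2^q\sigma^{2-q}\mu_j/\zeta_j^{q-1}$, which is at most $1$ by Lemma 3(b);
- the vector $h_j/4$, of weight $2^{q-1}(8-4\sigma\mu_j)\in(0,16)$.

At $w^\pm$, the example $(h_j\pm z_j)/2$ has slack $\sigma\zeta_j/2$ and contributes $\sigma\mu_j(h_j\pm z_j)$. Its twin has margin above $1$. The third example has slack $1/2$ and contributes $(2-\sigma\mu_j)h_j$. The total is $2h_j\pm\sigma\mu_jz_j$.

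*Nodes in $\mathcal A\setminus\mathcal N$.* Node $j$ holds the single vector $z_j$, with label $\pm1$ according to the instance. In both instances its slack is $\xi_j=1-\sigma\langle\tilde w,z_j\rangle$, which is at least $1/2$ by Lemma 3(c). Give it weight $\sigma\mu_j/\xi_j^{q-1}\le1$. It then contributes $\pm\sigma\mu_jz_j$.

The contributions sum to $w^\pm$, and each node has total weight at most $18$. Finally, $\langle w^\pm,e_0\rangle=\pm\sigma\sqrt\kappa$.

## Appendix E. Proof of Corollary 1

The first claim is immediate from Theorem 1. The table follows from the classical estimate (cf. Maeda, 1977)

$$\operatorname{Cap}(o,r)\asymp\Sigma^{1-s},\qquad\Sigma:=\sum_{n=1}^{r+1}n^{-(p-1)/(s-1)},$$

whose proof we recall. Say that an edge has level $n$ if it joins nodes at distances $n-1$ and $n$ from $o$. There are $O(n^{p-1})$ such edges. The cutoff that drops by $n^{-(p-1)/(s-1)}/\Sigma$ across level $n$ has energy $O(\Sigma^{1-s})$.

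For the converse, follow Levin and Peres (2010) and run a Pólya urn for $r+1$ draws, starting with one ball of each of $p$ colors. The vector of draw counts traces a lattice path. After $n$ draws it is uniform on $\binom{n+p-1}{p-1}$ points. The probability $\pi_e$ of using an edge $e$ of level $n$ is thus $O(n^{1-p})$, and these probabilities sum to one on each level. Any cutoff that vanishes off $\mathcal N_r$ falls by $1$ along the path. By Hölder's inequality,

$$1\le\sum_{e=\{i,j\}}\pi_e|\psi_i-\psi_j|\le\mathcal D(\psi)^{1/s}\Big(\sum_e\pi_e^{s/(s-1)}\Big)^{1-1/s}\le\mathcal D(\psi)^{1/s}(c\Sigma)^{1-1/s}.$$

## Appendix F. Proof of Theorem 2

Let $\alpha(t):=\sum_j\alpha_j(t)$. Define $w(0):=0$ and

$$\bar w(t):=(1-\theta_t)w(t)+\theta_t\alpha(t),\qquad w(t+1):=(1-\theta_t)w(t)+\theta_t\alpha(t+1).$$

Since $A_j(t)=P_j\alpha(t)$, the local iterates are $w_j(t)=P_jw(t)$ and $\bar w_j(t)=P_j\bar w(t)$. By (5) and (6), $-\alpha_j(t+1)\in\partial f_j(v_j(t+1))$. Thus $\|\alpha_j(t)\|\le L$ for all $t$, and $\alpha_j(t)=0$ wherever $f_j=0$.

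Fix a cutoff $\psi$ and an iteration $t$, and write $\theta:=\theta_t$. A superscript $+$ denotes iteration $t+1$. Define

$$u:=w(t)-w^*,\qquad\bar u:=\bar w(t)-w^*,\qquad\nu_j:=\alpha_j(t)-\alpha_j^*,\qquad\delta_j:=\nu_j^+-\nu_j .$$

Let $\nu$ and $\delta$ be the sums of the $\nu_j$ and the $\delta_j$. Put

$$V:=\sum_j\omega_j\|\nu_j\|^2,\qquad\Delta:=\sum_j\omega_j\|\delta_j\|^2,\qquad W:=\sum_j\omega_j .$$

*The local step.* Lemma 1(b) applies to $\nu_j^+$ with $m_j:=-\langle\nu_j^+,v_j(t+1)-P_jw^*\rangle$. By (6), $v_j(t+1)-P_jw^*=P_j\bar u+B\theta\delta_j$. Hence

$$\langle\nu_j^+,\bar u\rangle=-m_j-\frac{B\theta}2\big(\|\nu_j^+\|^2-\|\nu_j\|^2+\|\delta_j\|^2\big).$$

Insert this into (10) with $v=\bar u$, and multiply by $2\theta$. With $R:=\sum_j\omega_jm_j$, we get

$$2\theta\langle\nu^+,\bar u\rangle_\omega+\theta R+B\theta^2(V^+-V+\Delta)\le\theta\|\bar u\|_\omega^2+c\,\theta\mathcal D(\psi). \tag{11}$$

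*The averaging step.* We have $\theta\nu^+=u^+-(1-\theta)u$ and $u^+-\bar u=\theta\delta$. Expand $2\langle u^+,\bar u\rangle_\omega$, and use $2\langle u,\bar u\rangle_\omega\le\|u\|_\omega^2+\|\bar u\|_\omega^2$. This gives

$$2\theta\langle\nu^+,\bar u\rangle_\omega\ge\|u^+\|_\omega^2-(1-\theta)\|u\|_\omega^2+\theta\|\bar u\|_\omega^2-\theta^2\|\delta\|_\omega^2. \tag{12}$$

By (9), $\|\delta\|_\omega^2\le B\Delta+c\mathcal D(\psi)$. By Lemma 1(b) and (8), $B\theta^2\|\nu_j^+\|^2\le m_j+c\theta^s$, so $R\ge B\theta^2V^+-c\theta^sW$. Combining these two facts with (11), (12) and $\theta\le1$ yields

$$\|u^+\|_\omega^2+(1+\theta)B\theta^2V^+\le(1-\theta)\|u\|_\omega^2+B\theta^2V+c_0\theta\,G_t, \tag{13}$$

where $G_t:=\mathcal D(\psi)+\theta_t^sW$ and $c_0$ is a constant.

*The recursion.* Let $E_t:=\|u\|_\omega^2+(1+\theta_t)B\theta_t^2V$. The sequence $\theta_t$ decreases, and $1-\theta\le1/(1+\theta)\le1-\theta/2$. So (13) implies

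$$E_{t+1}\le(1-\theta_t/2)E_t+c_0\theta_tG_t .$$

Bernoulli's inequality gives $(\theta_{t+1}/\theta_t)^s\ge1-\theta_t/4$, and therefore $G_{t+1}\ge(1-\theta_t/4)G_t$.

At $t=0$ we have $\theta_0=1$, $u=\nu$ and $V\le L^2W$. By (9), $E_0\le c_1G_0$ for a constant $c_1$, which we may take to be at least $4c_0$. Induction now gives $E_t\le c_1G_t$ for all $t$. Finally, $\|P_ou\|^2\le E_t$ and $\theta_t\le4s/t$. Taking the infimum over $\psi$ proves the theorem.

## Appendix G. Proof of Theorem 3

The proof attaches a path to each node and folds it onto one link. Folding a chain between two machines is the device of Arjevani and Shamir (2015).

*The auxiliary graph.* Let $T:=t+1$, and give the edges of $\mathcal G$ unit weight. To each $j\in\mathcal N_t$ attach a path $j=(j,0),(j,1),\ldots,(j,T)$ whose edges have weight $1/T$. Let

$$\mathcal N:=\{(j,n):j\in\mathcal N_t,\ 0\le n<T\}.$$

Every vertex outside $\mathcal N$ is at distance at least $T$ from $o$. With $\psi=1-b$, convexity shows that the path at $j$ has energy at least $T^{-s}\psi_j^s$. Hence

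$$\kappa\ge\Gamma(o,T)\ge2^{-s}\Gamma(o,t)>0 .$$

Apply Lemma 3 to this graph.

*Folding.* Each node of $\mathcal G$ hosts itself. For each $j\in\mathcal N_t$, choose a neighbor $j'$. Let $j'$ host $(j,n)$ for odd $n$, and let $j$ host it for even $n$. The endpoints of every auxiliary edge then have distinct, adjacent hosts. Place the vector of that edge in the block of this pair of hosts, and place $e_0$ in $\mathcal F_{\{o\}}$.

If $\mathcal I_j$ is the set of vertices hosted by $j$, then $\mathcal H_j=\bigoplus_{i\in\mathcal I_j}\mathcal U_i$. At most $d+1$ paths meet a host, and each has total weight one. So $\sum_{i\in\mathcal I_j}\beta_i\le3d$.

*The costs.* For $i\in\mathcal A$, define

$$\varphi_i(\tau):=\begin{cases}\mu_i\displaystyle\int_0^{|\tau|}\min\{\xi/\zeta_i,1\}^{q-1}d\xi,&i\in\mathcal N,\\[2mm]-\mu_i\tau,&i\notin\mathcal N,\end{cases}$$

and set $f_j(w):=\sum_{i\in\mathcal I_j\cap\mathcal A}\varphi_i(\langle w,z_i\rangle)$. In both cases $\varphi_i'(\langle\tilde w,z_i\rangle)=-\mu_i$. By (3), $\tilde w$ is the solution.

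The $z_i$ at one host are orthonormal, so the subgradients of $f_j$ have squared norm at most $\sum_i\mu_i^2\le54d$. By Lemma 3(b), the subgradients of $\varphi_i$ are $(q-1)$-Hölder with constant $12\beta_i^{1-q/2}$. For subgradients $a,a'$ of $f_j$ at $w,w'$, Hölder's inequality then gives

$$\|a-a'\|^2\le144\sum_i\beta_i^{2-q}|\langle w-w',z_i\rangle|^{2(q-1)}\le432\,d\,\|w-w'\|^{2(q-1)} .$$

The costs are thus admissible with constant $L_0:=21\sqrt d$. Replace $f_j$ by $\lambda^2f_j(\cdot/\lambda)$, where $\lambda:=\min\{1,(L/L_0)^{1/(2-q)}\}$. The new costs are admissible with constant $L$, and the solution is $\lambda\tilde w$.

*Propagation.* We claim that, after $n$ rounds, $\mathcal M_j$ lies in the sum of the spaces $\mathcal U_i$ over the vertices $i\in\mathcal I_j$ within distance $n$ of the complement of $\mathcal N$.

Local operations preserve this property. Indeed, $f_j$ is a sum of functions of the orthogonal coordinate groups $\mathcal U_i$, and those with $i\in\mathcal N$ are minimized at zero. A round of communication passes an edge coordinate only to the host of its other endpoint, which raises the distance by at most one. The claim follows by induction.

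Since $t<T$, the output at $o$ is orthogonal to $e_0$. Its error is therefore at least $\lambda\sqrt\kappa$.

## Appendix H. Proofs of Propositions 3 and 4

*Proposition 3.* Write $g-g'=\nu=\sum_j\nu_j$, where $\nu_j$ is the difference between the two kernel expansions at node $j$. Its coefficients have absolute sum at most $2M$. Hence $|\langle\nu_i,\nu_j\rangle|\le4M^2k_{ij}$ and $|\nu_j(z)|\le2Mk_{oj}$. Wherever $\psi_j>0$, monotonicity of subgradients gives $\langle\nu_j,\nu\rangle\le0$.

Let $S:=\sum_{\{i,j\}}k_{ij}(\psi_i-\psi_j)^2$. Expanding the square gives the localization identity familiar from Schrödinger operators (Cycon et al., 1987):

$$\Big\|\sum_j\psi_j\nu_j\Big\|^2=\sum_j\psi_j^2\langle\nu_j,\nu\rangle-\sum_{\{i,j\}}(\psi_i-\psi_j)^2\langle\nu_i,\nu_j\rangle\le4M^2S .$$

Since $K(z,z)\le1$, it follows that $|\sum_j\psi_j\nu_j(z)|\le2M\sqrt S$. By the Cauchy–Schwarz inequality,

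$$\Big|\sum_j(1-\psi_j)\nu_j(z)\Big|\le2M\sum_{j\ne o}k_{oj}|\psi_o-\psi_j|\le2M\Big[\sum_{j\ne o}k_{oj}\Big]^{1/2}\sqrt S .$$

Adding the two bounds proves the inequality.

On $\mathbb Z^2$, put $o=0$ and $\psi_j:=\big(1-\log(1+\|j\|_1)/\log(2+r)\big)_+$. For $\|i\|_1\le\|j\|_1$, the difference $\psi_i-\psi_j$ vanishes unless $\|i\|_1\le r$, and

$$|\psi_i-\psi_j|\le\frac{\|i-j\|_1}{(1+\|i\|_1)\log(2+r)} .$$

Summing first over $j$ and then over $i$ gives $S=O(1/\log r)$.

*Proposition 4.* The sensor graph is bipartite and 8-regular. The kernel equals $1/8$ on adjacent sensors and vanishes on other distinct pairs. Thus $g=\sum_j\lambda_jK(\cdot,z_j)$ has the value $\lambda_j+\frac18\sum_{i\in\mathcal B_j}\lambda_i$ at sensor $j$. By the optimality conditions, $g$ is the SVM if the $\lambda_j$ lie in $[0,1]$ and vanish off the training set, and $g=1$ on the training set.

For odd $r$, take $\lambda_j=1$ at the odd distances up to $r$, and $\lambda_j=0$ elsewhere. Then $g=1$ at all sensors within $r$ hops, including the origin.

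For even $r$, let $h_j$ be the probability that simple random walk from $j$ reaches distance $r+1$ before it visits the origin. Within distance $r+1$, take $\lambda_j=h_j$ at even distances and $\lambda_j=1-h_j$ at odd distances. Take $\lambda_j=0$ beyond. These coefficients vanish at the origin and at distance $r+1$. Since $h$ is harmonic on the training set, $g=1$ there. Moreover,

$$1-g(0)=\frac18\sum_{i\in\mathcal B_o}h_i ,$$

which is at least the probability that the walk from the origin never returns.

The three coordinates of the walk are independent one-dimensional walks. Its expected number of visits to the origin is therefore

$$\sum_{n\ge0}\Big[\binom{2n}n4^{-n}\Big]^3\le1+\pi^{-3/2}\sum_{n\ge1}n^{-3/2}<\frac32 .$$

The probability of never returning is the reciprocal of this number, so it exceeds $2/3$. Hence $g(0)<1/3$.
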